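\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\arrowcloak}{\textit{ArrowCloak}}
\newcommand{\attackname}{\textit{ArrowGram}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wpre}{W_{\mathrm{pre}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\offdiag}{offdiag}
\newcommand{\bheading}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Saving Bits, Leaking Weights:\\
A Precision Barrier for Row-Wise Weight Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In TEE-shielded inference, an untrusted GPU multiplies activations by
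obfuscated weights and a trusted execution environment (TEE) repairs the
result. Heuristic schemes such as \arrowcloak{} keep being broken, while
schemes proved secure from Learning with Errors (LWE) store each weight as a
wide integer. We prove that the extra bits are necessary for every
\emph{row-wise} scheme: one that encodes the weights of each input
coordinate separately and recovers the output from one product of the
activations with the released matrix. The encoding may be nonlinear, and the
key length and the TEE's running time are unrestricted.

Consider a layer with $d$ inputs, $n=O(d)$ outputs, and independent Gaussian
or sign weights. Suppose a row-wise scheme releases $O(dn)$ integers of
magnitude at most $2^\beta$, keeps at most $n\sqrt d$ weight-dependent bits
in the TEE, and recovers a constant fraction of the output variance on random
sign inputs. If $\beta$ is below a small constant times $\log d$, a single
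key-free, query-free attack breaks semantic security with constant advantage.
In a Gaussian fine-tuning model with fixed relative update size, it also
recovers a $2^{-O(\beta)}$ fraction of the private update. Both bounds are
tight up to the constants. For exact schemes that preserve the layer's shape,
with sign weights and $nd^{o(1)}$ bits of such state, we locate the security
threshold between $(\frac16-o(1))\log_2d$ and $(\frac12+o(1))\log_2d$ bits.
The main tool is a dimension-free theorem showing that a sum of bounded
integer vectors can predict a second sum only through linear correlation.
\end{abstract}

\section{Introduction}

A model owner who ships a network to a user's device would like to use the
device's GPU without disclosing the weights. TEE-Shielded LLM Partitioning
(TSLP) gives the GPU an obfuscated weight matrix and lets a small trusted
processor convert the GPU's products into true layer outputs.

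The area has moved through a series of repairs and attacks. Wang et
al.~\cite{arrows} broke defenses built from scalings and permutations. They
proposed \arrowcloak{} and argued for its security by a comparison with LWE.
Liu et al.~\cite{revelio} found that comparison invalid, in part because its
quantized matrices do not satisfy the asserted modular equation, and they
recovered the protected models. Zhou et al.~\cite{collapse} then attacked
compositions of scalings, permutations, sparse masks, and low-rank masks.
Each attack uses the algebraic form of its target, so each leaves room for
another design.

Secure designs are known. They hide the weights behind pseudorandom masks
modulo a large integer~\cite{pvw,bn,vz,mosaic}. The modulus must hold an
entire inner product, so even a one-bit weight becomes an integer of
$\Omega(\log d)$ bits, where $d$ is the input dimension. This gives up much of
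the memory saved by quantization. In the experiments of Merbaum et
al.~\cite{maverick}, for example, the masked weights of MOSAIC~\cite{mosaic}
occupy about 290~GB and need three GPUs.

In this paper, we ask whether any obfuscation can have both low-precision
weights and the security that LWE offers. We study \emph{row-wise} schemes,
which apply an arbitrary keyed function to the weights attached to each input
coordinate. This class contains \arrowcloak{}, every secret mixing of output
neurons, every weight-independent additive mask, and packed LWE encryption.
For this class the answer is negative.

The reason is that modular masking works by cancelling the linear correlation
between a weight and its encoding. We show that at low precision \emph{no}
encoding can cancel this correlation and still let the TEE recover the output.
The correlation then appears in the inner products between released rows,
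where an attacker can read it without the key. The two weaknesses that Liu et
al.\ identified in one construction, the failed modular argument and the
leakage across vectors, thus have counterparts throughout the class.

Our contributions are as follows. The lower bounds assume independent Gaussian
or sign weights, $n=O(d)$ outputs, a released matrix at most a constant factor
wider than the original, and limited weight-dependent TEE state.
\begin{itemize}
\item We prove that a semantically secure row-wise scheme needs
$\Omega(\log d)$ bits per released entry, even if it recovers only a small
constant fraction of the output variance (Theorem~\ref{thm:main}). The bound
is unconditional and is matched in order by LWE encryption.

\item We give one attack, \attackname{}, for all such schemes below this
threshold. In a Gaussian fine-tuning model with fixed relative update size, it
recovers a $2^{-O(\beta)}$ fraction of the update at precision $\beta$.
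Exponential decay in $\beta$ cannot be avoided.

\item For exact, shape-preserving schemes with sign weights, we obtain the
explicit lower bound $(\frac16-o(1))\log_2d$, which is within a factor of three
of optimal (Theorem~\ref{thm:exact}).

\item We show that the row-wise hypothesis in Theorem~\ref{thm:main} is
needed. Encoding the rows jointly gives approximate recovery and perfect
secrecy at constant precision, although our construction has quadratic trusted
cost (Proposition~\ref{prop:joint}).
\end{itemize}
These results are asymptotic. The constant in Theorem~\ref{thm:main} is far
too weak to attack present model widths, and we report no experiments.

\section{Row-Wise TEE-Shielded Inference}
\label{sec:model}

This section defines the schemes and security goals, and then states the main
results. Table~\ref{tab:notation} collects the notation. Entropies are
measured in nats.

\begin{table}[h]
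\caption{Notation.}
\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$W\in\R^{d\times n}$, $w_j\in\R^n$ & Victim weights and their $j$th row, written as a column\\
$C\in\Z^{d\times n'}$, $c_j\in\Z^{n'}$ & Released matrix and its $j$th row\\
$\beta$, $B=2^\beta$ & Precision (a positive integer) and entry bound\\
$\kappa$, $\tau$ & Secret key and weight-dependent TEE state\\
$Z\in\R^{n'}$, $Z'\in\R^n$ & Standard Gaussian vectors, independent of everything else\\
$\norm{\cdot}$, $\norm{\cdot}_F$, $\norm{\cdot}_*$ & Euclidean or spectral, Frobenius, and nuclear norms\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Schemes, Precision, and Fidelity}

The layer maps $x\in\R^d$ to $W\tp x=\sum_jx_jw_j$. The entries of $W$ are
independent. They are either all $\mathcal N(0,1)$ (\emph{Gaussian weights})
or all uniform on $\{\pm1\}$ (\emph{sign weights}).

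\begin{definition}
A \emph{row-wise scheme} of precision $\beta$ has three parts.
\begin{enumerate}
\item A key $\kappa$ of any length is drawn independently of $W$. It includes
all randomness used by the scheme.
\item The GPU receives the matrix $C$ with rows
$c_j=f_j(\kappa,w_j)\in\{-B,\dots,B\}^{n'}$. The TEE keeps $\kappa$ and a
state $\tau=\tau(\kappa,W)\in\{0,1\}^s$.
\item On input $x$, the GPU returns $C\tp x$ and the TEE outputs
$\mathrm{Rec}(\kappa,\tau,x,C\tp x)$.
\end{enumerate}
The maps $f_j$, $\tau$, and $\mathrm{Rec}$ are arbitrary measurable functions.
The scheme has \emph{fidelity} $\varphi$ if, for an independent uniform
$x\in\{\pm1\}^d$,
\[
\E\norm{W\tp x-\mathrm{Rec}(\kappa,\tau,x,C\tp x)}^2\le(1-\varphi)\,dn.
\]
\end{definition}

Exact recovery has fidelity one, and always returning zero has fidelity zero.
Some bound on $s$ is needed, since the TEE could otherwise store $W$. An
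accumulator that wraps around is covered because its output is a function of
$C\tp x$. A floating-point matrix is covered after scaling to integers, in
which case $\beta$ measures its full dynamic range.

\bheading{Examples.}
\arrowcloak{} releases $WH\Pi$ for secret matrices $H$ and $\Pi$. It mixes the
columns of $W$, but each released row depends on only one row of $W$. Its
fixed-point versions are therefore row-wise. The same holds for the family
$(W+S+L)D\Pi$ of~\cite{collapse} when the masks are independent of $W$, and
for $W+M\bmod q$ with any weight-independent mask $M$. Schemes that secretly
mix input coordinates, or that send the GPU several encoded queries per input,
are outside the definition.

\subsection{Security Goals}

\bheading{Distinguishing.}
The attacker receives a candidate matrix $W$ and a released matrix $C$. It
must decide whether $C$ encodes $W$ or an independent copy of $W$. Its
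\emph{advantage} is the difference between its acceptance probabilities in the
two cases. Semantic security requires every efficient attacker to have
negligible advantage.

\bheading{Recovering the update.}
In the \emph{Gaussian fine-tuning model},
\[
W=\cos\theta\,\Wpre+\sin\theta\,U,
\]
where the public checkpoint $\Wpre$ and the private update $U$ are independent
standard Gaussian matrices, and $\theta\in(0,\pi/2)$ is known. The key is
independent of both matrices. The attacker estimates $U$ from $\Wpre$ and $C$.
From the checkpoint alone, no estimate has mean squared error below
$\E\norm{U}_F^2=dn$.

\subsection{Main Results}

\begin{theorem}[Precision barrier]
\label{thm:main}
For every $\alpha\ge1$ and $\varphi\in(0,1]$ there is a constant $K$ with the
following property. Consider a row-wise scheme with fidelity $\varphi$ for
Gaussian or sign weights, where
\[
n\le\alpha d,\qquad n'\le\alpha n,\qquad s\le n\sqrt d,\qquad
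\beta\le\frac{\log_2d}{K}.
\]
\begin{enumerate}
\item[(i)] A polynomial-time attacker has distinguishing advantage at least
$\varphi/4$.
\item[(ii)] For Gaussian weights in the fine-tuning model, a polynomial-time
attacker computes $\widehat U$ with
\[
\E\norm{U-\widehat U}_F^2\le
\bigl(1-2^{-K\beta}\sin^2\theta\cos^2\theta\bigr)\,\E\norm{U}_F^2.
\]
\end{enumerate}
The attackers make no queries and need no description of the scheme beyond
$\alpha$, $\beta$, and $\varphi$.
\end{theorem}

\begin{theorem}[Explicit barrier for exact schemes]
\label{thm:exact}
Fix $1\le\alpha<3/2$ and $\gamma>0$, and let $d\to\infty$. Consider row-wise
schemes for sign weights with $n=O(d)$, $n'\le\alpha n$, and
$s\le nd^{o(1)}$. Suppose they output exactly $W\tp x$ with probability
$1-o(1)$ over $\kappa$, $W$, and $x$. If
\[
\beta\le\Bigl(\frac1{2\alpha}-\frac13-\gamma\Bigr)\log_2d,
\]
then a polynomial-time attacker has distinguishing advantage $1-o(1)$.
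\end{theorem}

\section{Low Precision Forces Linear Correlation}
\label{sec:structure}

In this section, we show that short sums of released rows say little about the
corresponding sums of weights unless the two are linearly correlated.

Fix the key and assume $n'\le\alpha n$. The pairs $(c_j,w_j)$ are now
independent, though not identically distributed. Define
\begin{equation}
L=\alpha B^2n,\qquad A_j=\E[c_jw_j\tp],\qquad A=\frac1d\sum_{j=1}^dA_j.
\end{equation}
Then $\norm{c_j}^2\le L$. The coordinates of $w_j$ are orthonormal random
variables, so Bessel's inequality gives $\norm{A_j}_F^2\le L$. For
$\eta,a\in(0,1]$, call the key \emph{$(\eta,a)$-correlated} if more than
$\eta n$ singular values of $A$ exceed $a$. Otherwise call it
\emph{$(\eta,a)$-uncorrelated}.

For $m\le d$, draw a uniform $m$-element set $J\subseteq\{1,\dots,d\}$ and
uniform signs $\xi_j$. Put
\begin{equation}
S_m=\sum_{j\in J}\xi_jc_j,\qquad T_m=\sum_{j\in J}\xi_jw_j,\qquad
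\widehat T_m=T_m+\sqrt m\,Z'.
\end{equation}
Throughout the paper, \emph{index sets and signs are treated as known}. Every
entropy, mutual information, and conditional expectation is conditioned on
them, and the outer expectation averages over them.

\begin{theorem}[Uncorrelated sums are unpredictable]
\label{thm:core}
For every $\alpha\ge1$ and $\varepsilon\in(0,1)$ there is $K_0$ such that the
following holds for all $n$. If $d\ge B^{K_0}$ and the key is
$(\varepsilon/50,B^{-K_0})$-uncorrelated, then some $m\le B^{K_0}$ satisfies
\[
I(\widehat T_m;S_m)\le\varepsilon n.
\]
\end{theorem}

Two things prevent a direct appeal to the central limit theorem. The number of
summands does not grow with $n$, so $S_m$ can be far from Gaussian. Also, $S_m$
is observed exactly, and its low-order digits may carry the information, as
they do in modular encryption. We first treat a noisy version of $S_m$ and
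then remove the noise.

\subsection{Standard Tools}

We use the following facts. Here $V\in\R^D$ has a finite second moment, $O$ is
any observation, and $N$ is a standard Gaussian vector independent of $(V,O)$.
\begin{enumerate}
\item[(F1)] If $\E e^{\ip tV}\le e^{v\norm t^2/2}$ for all $t$, then
$\E\norm{\E[V\mid O]}^2\le2v\,I(V;O)$. This is the Donsker--Varadhan inequality
applied to linear functions~\cite{blm}.
\item[(F2)] $I(V;V+\sigma N)\le\E\norm V^2/(2\sigma^2)$.
\item[(F3)] With $Y=V+\sigma N$, the I-MMSE identity~\cite{gsv} gives
\[
-\frac{\mathrm d}{\mathrm d\ln\sigma}I(V;Y\mid O)
=\sigma^{-2}\,\E\norm{V-\E[V\mid Y,O]}^2=D-\E\norm{\E[N\mid Y,O]}^2.
\]
\item[(F4)] For a smooth density $p$, the Gaussian logarithmic Sobolev
inequality~\cite{gross} gives
$\mathrm{KL}(p\,\|\,\mathcal N(0,vI))\le\frac v2\,
\E_{y\sim p}\norm{\nabla\ln p(y)+y/v}^2$.
\item[(F5)] Let $N^*=tN+\sqrt{1-t^2}\,N'$, with $N'$ an independent copy of
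$N$. The map $g\mapsto\E[g(N^*)\mid N]$ multiplies the degree-$k$ Hermite
component of $g$ by $t^k$~\cite{odonnell}.
\end{enumerate}

\subsection{Noisy Sums}

If $(S_m,T_m)$ were Gaussian with independent components, the conditional
expectation in the next lemma would vanish. The lemma bounds it for arbitrary
encodings.

\begin{lemma}
\label{lem:noisy}
Let the key be $(\eta,a)$-uncorrelated. For $m\le d$, $\sigma>0$, and
$1\le\rho\le\sqrt m$,
\[
\E\Bigl\lVert\E\Bigl[Z'-\frac\rho mT_m\Bigm|S_m+\sigma Z,\;T_m+\rho Z'\Bigr]
\Bigr\rVert^2\le25\,n\,\Delta(\rho,\sigma),
\]
where
\begin{equation}
\Delta(\rho,\sigma)=\frac{\alpha B^2\rho^{4/3}}{\sigma^2}+\rho^{-2/3}+\eta
+\frac{\rho^2a^2}{\sigma^2}.
\label{eq:delta}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $J$ and the signs. Absorb $\xi_j$ into the pair $(c_j,w_j)$, which changes
neither $A_j$ nor the law of $w_j$. Set
\[
X_j=(c_j/\sigma,\,w_j/\rho),\qquad N=(Z,Z'),\qquad Y=\sum_{j\in J}X_j+N,\qquad
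\nu=\frac{\alpha B^2}{\sigma^2}+\frac1{\rho^2}.
\]
The conditioning in the lemma is on $Y$, and $\E\norm{X_j}^2\le\nu n$. Let
$r=\lceil\rho^{2/3}\rceil$, so that $\rho^{2/3}\le r\le2\rho^{2/3}$.

\emph{Step 1: replace each weight by a weak estimate.}
For each $j$, consider the $r$ observations
$X_j+N,\,X_j+N_{j,2},\dots,X_j+N_{j,r}$. The first uses the shared noise $N$,
and the others use fresh standard Gaussians. A sufficient statistic for $X_j$
is
\[
y_j=\sqrt r\,X_j+N_j^*,\qquad
N_j^*=r^{-1/2}(N+N_{j,2}+\dots+N_{j,r}).
\]
Let $e_j=\E[w_j\mid y_j]$. By independence, $e_j$ is also the conditional mean
of $w_j$ given these $r$ observations and all $X_l$ with $l\ne j$. Those
variables determine $Y$. Hence
\begin{equation}
\E[w_j\mid Y]=\E[e_j\mid Y].
\label{eq:tower}
\end{equation}
By (F1) and (F2),
\begin{equation}
\E\norm{e_j}^2\le2I(X_j;y_j)\le r\nu n.
\label{eq:weak}
\end{equation}

\emph{Step 2: expand the estimates in the shared noise.}
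Let $p_j=\E[e_j\mid N]$. The $e_j$ are independent given $N$, so
\begin{equation}
\E\Bigl\lVert\sum_{j\in J}(e_j-p_j)\Bigr\rVert^2\le mr\nu n.
\label{eq:fluct}
\end{equation}
Since $X_j$ is independent of $(N,N_j^*)$, we have
$p_j=\E[g_j(N_j^*)\mid N]$, where $g_j(N_j^*)=\E[e_j\mid N_j^*]$. Apply (F5)
with $t=r^{-1/2}$. The constant component of $p_j$ is $\E w_j=0$. By
\eqref{eq:weak}, the components of degree at least two have total squared norm
at most $r^{-2}\cdot r\nu n=\nu n/r$.

The linear component is $r^{-1/2}\,\E[e_j(N_j^*)\tp]N$. To compute it, substitute
$N_j^*=y_j-\sqrt rX_j$ and use
$\E[e_jy_j\tp]=\E[w_jy_j\tp]=\sqrt r\,\E[w_jX_j\tp]$. With $F_j=\E[e_jX_j\tp]$,
the result is
\[
\bigl(\E[w_jX_j\tp]-F_j\bigr)N=A_j\tp Z/\sigma+Z'/\rho-F_jN.
\]
Moreover, $\norm{F_j}_*\le\E[\norm{e_j}\norm{X_j}]\le\sqrt r\,\nu n$.

Let $A_J$ and $F$ be the averages of $A_j$ and $F_j$ over $J$. Summing the
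expansions gives
\begin{equation}
\frac\rho m\sum_{j\in J}e_j-Z'
=\frac\rho\sigma A\tp Z+\frac\rho\sigma(A_J-A)\tp Z-\rho FN+R.
\label{eq:expansion}
\end{equation}
The remainder $R$ consists of the fluctuation in \eqref{eq:fluct} and the
higher Hermite components, each scaled by $\rho/m$. These two parts are
orthogonal. Using $\rho^2\le m$, we obtain
\begin{equation}
\E\norm R^2\le\Bigl(\frac{\rho^2r}m+\frac{\rho^2}r\Bigr)\nu n\le3\rho^{4/3}\nu n,
\qquad
\norm{\rho F}_*\le\sqrt2\,\rho^{4/3}\nu n.
\label{eq:remainders}
\end{equation}

\emph{Step 3: set aside the exceptional directions.}
Let $P$ project $\R^n$ onto the span of two sets of vectors: the right
singular vectors of $A$ with singular value above $a$, and the left singular
vectors of $\rho F$ with singular value above $1$. Then
\[
\rank P\le\eta n+\norm{\rho F}_*,\qquad
\norm{(I-P)A\tp}_F^2\le a^2n,\qquad
\norm{(I-P)\rho F}_F^2\le\norm{\rho F}_*.
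\]
The vector $Z'-(\rho/m)T_m$ has covariance $(1+\rho^2/m)I\preceq2I$. By
Jensen's inequality, the range of $P$ therefore contributes at most
$2\rank P$.

On the complement, use \eqref{eq:tower} to replace $T_m$ by $\sum_je_j$, drop
the conditioning, and bound the four terms of \eqref{eq:expansion}. Sampling
without replacement gives $\E_J\norm{A_J-A}_F^2\le L/m$, so the second term has
mean square at most $\nu n$. The total is at most
\[
2\bigl(\eta+\sqrt2\rho^{4/3}\nu\bigr)n
+4\Bigl(\frac{\rho^2a^2}{\sigma^2}+\nu+(\sqrt2+3)\rho^{4/3}\nu\Bigr)n
\le25\,n\,\Delta(\rho,\sigma).
\]
\end{IEEEproof}

\begin{lemma}
\label{lem:top}
If the key is $(\eta,a)$-uncorrelated, then
$I(\widehat T_m;S_m+\sigma Z)\le\frac{25}4\,n\,\Delta(\sqrt m,\sigma)$.
\end{lemma}

\begin{IEEEproof}
Write $Y=S_m+\sigma Z$, and let $p_Y$ be the conditional density of
$\widehat T_m$. The mutual information is at most
$\E\,\mathrm{KL}(p_Y\,\|\,\mathcal N(0,2mI))$. Differentiating the Gaussian
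convolution gives
$\nabla\ln p_Y(\widehat T_m)=-\E[Z'\mid\widehat T_m,Y]/\sqrt m$. Thus
\[
\nabla\ln p_Y(\widehat T_m)+\frac{\widehat T_m}{2m}
=-\frac1{2\sqrt m}\,\E\Bigl[Z'-\frac{T_m}{\sqrt m}\Bigm|\widehat T_m,Y\Bigr].
\]
Apply (F4) with $v=2m$ and Lemma~\ref{lem:noisy} with $\rho=\sqrt m$.
\end{IEEEproof}

\subsection{Removing the Noise}

The entropy in the digits of $S_m$ below scale $\sigma$ is
\[
\mathcal H(m,\sigma)=H(S_m\mid S_m+\sigma Z).
\]
It is nondecreasing in $m$, as one sees by conditioning on the additional
summands. Since $S_m$ is integral, it is determined by $S_m+\sigma Z$ and the
rounded vector $\lfloor\sigma Z\rceil$. Each coordinate of the latter has
second moment at most $4\sigma^2$. An integer variable with second moment $v$
has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Therefore
\begin{equation}
\mathcal H(m,\sigma)\le n'\ln(9\sigma)\qquad\text{for }\sigma\ge1.
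\label{eq:digits}
\end{equation}

The next lemma shows that these digits are of little use when a small subset
of the summands already accounts for their entropy.

\begin{lemma}
\label{lem:remove}
For $k\le m\le d$ and $\sigma>0$,
\[
I(\widehat T_m;S_m)\le I(\widehat T_m;S_m+\sigma Z)
+\mathcal H(m,\sigma)-\mathcal H(k,\sigma)+\frac{kn}{2m}.
\]
\end{lemma}

\begin{IEEEproof}
Let $Y=S_m+\sigma Z$. The chain rule gives
\[
I(\widehat T_m;S_m)\le I(\widehat T_m;Y)+\mathcal H(m,\sigma)
-H(S_m\mid Y,\widehat T_m).
\]
Choose a uniform $k$-element subset of $J$ and condition on all pairs outside
it. Then
\[
H(S_m\mid Y,\widehat T_m)\ge H(S_k\mid S_k+\sigma Z,\;T_k+\sqrt mZ')
\ge\mathcal H(k,\sigma)-I(T_k;T_k+\sqrt mZ').
\]
By (F2), the last mutual information is at most $kn/(2m)$.
\end{IEEEproof}

It remains to find a scale at which $\mathcal H$ grows slowly in $m$. For
integers $u,v\ge0$ with $4^u\le d$, let
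\[
h(u,v)=\mathcal H(4^u,2^v),\qquad\chi(u,v)=h(u,v+1)-h(u,v).
\]

\begin{lemma}
\label{lem:mono}
We have $0\le\chi(u,v)\le n'$. If $v\le v'$ and $u-v\le u'-v'$, then
$\chi(u,v)\le\chi(u',v')$.
\end{lemma}

\begin{IEEEproof}
By (F3), $\chi(u,v)=\int_{2^v}^{2^{v+1}}\Psi(4^u,\sigma)\,\mathrm d\sigma/\sigma$,
where
\[
\Psi(m,\sigma)=\sigma^{-2}\,\E\norm{S_m-\E[S_m\mid S_m+\sigma Z]}^2
=n'-\E\norm{\E[Z\mid S_m+\sigma Z]}^2\in[0,n'].
\]
Revealing summands cannot increase the estimation error. Thus
$\Psi(m,\sigma)\le\Psi(4m,\sigma)$, and $\chi(u,v)\le\chi(u+1,v)$.

Next, split a block of size $4m$ uniformly into four blocks of size $m$. Write
$Z=\frac12\sum_{i=1}^4Z_i$ with independent standard Gaussians $Z_i$. Then
$S_{4m}+2\sigma Z=\sum_iY_i$, where $Y_i=S^{(i)}+\sigma Z_i$. The vectors
$\E[Z_i\mid Y_i]$ are centered and independent given the blocks and signs.
Hence
\[
\E\Bigl\lVert\E\Bigl[Z\Bigm|\sum_iY_i\Bigr]\Bigr\rVert^2
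\le\E\norm{\E[Z\mid Y_1,\dots,Y_4]}^2
=\frac14\sum_i\E\norm{\E[Z_i\mid Y_i]}^2.
\]
This is the projection argument behind Stam's inequality~\cite{stam}. It gives
$\Psi(m,\sigma)\le\Psi(4m,2\sigma)$, so $\chi(u,v)\le\chi(u+1,v+1)$. Steps of
these two kinds lead from $(u,v)$ to $(u',v')$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:core}]
Choose positive integers $\ell$, $p$, and $K_1\ge8$, with $p$ divisible by
$10$, such that
\[
4^{-\ell}\le\frac\varepsilon2,\qquad p\ge\frac{160\ell\alpha}\varepsilon,\qquad
\alpha\,2^{2-4K_1/15}\le\frac\varepsilon{50}.
\]
Set $K_0=4K_1p^p$ and $t_i=p^iK_1\beta$ for $0\le i\le p$. Then
$4^{2t_p}=B^{K_0}\le d$, so every block size used below is available.

By Lemma~\ref{lem:mono}, the numbers $\chi(2t_i,t_i)$ are nondecreasing and lie
in $[0,n']$. Some $t=t_i$ with $i<p$ therefore satisfies
$\chi(2pt,pt)-\chi(2t,t)\le n'/p$. By the same lemma, $\chi$ varies by at most
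$n'/p$ on the region where both $v$ and $u-v$ lie in $[t,pt]$.

Put $u_0=0.9pt$, $u_1=pt$, and $v_1=0.8pt$. For $t\le v<v_1$, both $(u_0,v)$
and $(u_1,v)$ lie in that region. Using \eqref{eq:digits} and $t\ge8$,
\begin{align*}
h(u_1,v_1)-h(u_0,v_1)
&\le h(u_1,t)+\sum_{v=t}^{v_1-1}\bigl(\chi(u_1,v)-\chi(u_0,v)\bigr)\\
&\le n'\ln(9\cdot2^t)+pt\cdot\frac{n'}p\le2n't.
\end{align*}
The interval $[u_0,u_1]$ contains at least $pt/(20\ell)$ consecutive steps of
length $\ell$, and $h(\cdot,v_1)$ is nondecreasing. Hence some integer
$u\in[u_0+\ell,u_1]$ has
\begin{equation}
h(u,v_1)-h(u-\ell,v_1)\le\frac{40\ell n'}p\le\frac{\varepsilon n}4.
\label{eq:plateau}
\end{equation}

Take $m=4^u$, $k=4^{u-\ell}$, and $\sigma=2^{v_1}$. Then $\sigma\ge m^{2/5}$ and
$B^{2K_1}\le m\le B^{K_0}$. In particular, $a=B^{-K_0}\le1/m$. With
$\eta=\varepsilon/50$,
\[
\Delta(\sqrt m,\sigma)\le\alpha B^2m^{-2/15}+2m^{-1/3}+\eta
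\le3\alpha B^{2-4K_1/15}+\eta\le\frac{2\varepsilon}{25}.
\]
Lemmas~\ref{lem:top} and~\ref{lem:remove} and \eqref{eq:plateau} now give
$I(\widehat T_m;S_m)\le\varepsilon n/2+\varepsilon n/4+\varepsilon n/4$.
\end{IEEEproof}

\section{\attackname{}: A Scheme-Independent Attack}
\label{sec:attack}

We now show how to exploit a correlated key. The matrix $A$ depends on the key,
and there may be too few rows to estimate it accurately. The attack therefore
works with inner products between rows.

\subsection{Threat Model and Attack Overview}

The adversary reads $C$ from GPU memory. It also holds either a candidate
weight matrix or the public checkpoint. It never sees the key, the TEE state,
or any model output. In this section we assume $n\le\alpha d$ and
$n'\le\alpha n$, and that the key is $(\eta,a)$-correlated with probability at
least $\pi_0>0$. Set
\begin{equation}
\Lambda=\frac{\alpha B^2}{\eta a^2},\qquad
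\delta=\Bigl(\frac{\pi_0}{32\alpha\Lambda}\Bigr)^2,\qquad
\lambda=\frac{\delta\pi_0}{4\Lambda}.
\label{eq:params}
\end{equation}
A correlated key satisfies $\norm A_F^2\ge\eta a^2n=L/\Lambda$.

\bheading{Testing a candidate.}
Accept the candidate $W$ if
\[
\Gamma=\sum_{j\ne l}\ip{c_j}{c_l}\ip{w_j}{w_l}\ \ge\ \frac{d^2L}{4\Lambda}.
\]

\bheading{Estimating the update.}
Let $Q$ be the orthogonal projector on $\R^{n'}$ that removes the top
$\lfloor\delta n\rfloor$ right singular directions of $C$. Output
\[
\widehat U=\lambda\sin\theta\cos\theta\;G\,\Wpre,\qquad
G=\frac{\delta n}{dL}\offdiag(CQC\tp),
\]
where $\offdiag$ sets the diagonal to zero. Removing the dominant singular
directions follows Liu et al.~\cite{revelio}. Here its role is to bound
$\norm G$, whatever produced those directions.

\subsection{Distinguishing}

For a fixed key, write $D_j=c_jw_j\tp-A_j$ and $A_{-j}=\sum_{l\ne j}A_l$. The
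matrices $D_j$ are independent and centered. The matrix
$M=\sum_{j\ne l}c_jw_j\tp w_lc_l\tp$ has trace $\Gamma$ and satisfies
\begin{align}
\E M&=d^2AA\tp-\sum_jA_jA_j\tp,\label{eq:mean}\\
M-\E M&=\sum_j\bigl(D_jA_{-j}\tp+A_{-j}D_j\tp\bigr)
+\sum_{j<l}\bigl(D_jD_l\tp+D_lD_j\tp\bigr).\label{eq:hoeffding}
\end{align}
The bracketed terms in \eqref{eq:hoeffding} are mutually orthogonal in $L^2$,
and so are their traces. Centering does not increase second moments, and
$\norm{c_j}^2\le L$. Therefore
\begin{equation}
\E\norm{D_jA_{-j}\tp}_F^2\le L\norm{A_{-j}}_F^2,\qquad
\E\norm{D_jD_l\tp}_F^2\le L^2n.
\label{eq:moments}
\end{equation}
The same two bounds hold for the squared traces.

\begin{lemma}
\label{lem:test}
The test has advantage at least $\pi_0-320\alpha\Lambda^2/d$.
\end{lemma}

\begin{IEEEproof}
Assume $d\ge2\Lambda$, since the bound is otherwise trivial. Fix a correlated
key and put $f=\norm A_F^2\ge L/\Lambda$. By \eqref{eq:mean},
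$\E\Gamma\ge d^2f-dL\ge d^2f/2$. Also
$\norm{A_{-j}}_F\le d\sqrt f+\sqrt L\le2d\sqrt f$. Equations
\eqref{eq:hoeffding} and \eqref{eq:moments} give
\[
\operatorname{Var}\Gamma\le16d^3Lf+2d^2L^2n.
\]
The threshold is at most $d^2f/4$. By Chebyshev's inequality, the test rejects
with probability at most
$256\Lambda/d+32\Lambda^2n/d^2\le288\alpha\Lambda^2/d$.

If the candidate is independent of $C$, then $\Gamma$ has mean zero and
variance at most $2d^2L^2n$. The test then accepts with probability at most
$32\alpha\Lambda^2/d$.
\end{IEEEproof}

\subsection{Recovering Part of the Update}

\begin{lemma}
\label{lem:recover}
If $d\ge8\Lambda/\pi_0$, then $\norm G\le1$ and $\E\tr(W\tp GW)\ge\lambda dn$.
In the Gaussian fine-tuning model,
\[
\E\norm{U-\widehat U}_F^2\le(1-\lambda^2\sin^2\theta\cos^2\theta)\,dn.
\]
\end{lemma}

\begin{IEEEproof}
Since $\norm C_F^2\le dL$, we have $\norm{CQC\tp}\le dL/(\delta n)$. This matrix
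and its diagonal part are both positive semidefinite and obey this bound, so
their difference obeys it too. Thus $\norm G\le1$.

Fix the key. We have $\tr(W\tp GW)=\frac{\delta n}{dL}\tr(QM)$. The projector
$Q$ depends on $W$, but $\norm{I-Q}_F\le\sqrt{\delta n}$ always holds. Write
\[
\tr(QM)=\tr(Q\,\E M)+\tr(M-\E M)-\tr\bigl((I-Q)(M-\E M)\bigr).
\]
The middle term has mean zero. By \eqref{eq:hoeffding}, \eqref{eq:moments},
$\norm{A_{-j}}_F\le d\sqrt L$, and $n\le\alpha d$,
\[
\bigl(\E\norm{M-\E M}_F^2\bigr)^{1/2}\le2Ld^{3/2}+\sqrt2\,Ld\sqrt n
\le4\sqrt\alpha\,Ld^{3/2}.
\]
Together with \eqref{eq:mean}, this gives, for every key,
\[
\E\tr(QM)\ge d^2\,\E\norm{QA}_F^2-dL-4\alpha\sqrt\delta\,Ld^2.
\]
For a correlated key, the Eckart--Young theorem and $\delta\le\eta/2$ give
$\norm{QA}_F^2\ge(\eta-\delta)na^2\ge L/(2\Lambda)$. Averaging over keys,
\[
\E\tr(QM)\ge d^2L\Bigl(\frac{\pi_0}{2\Lambda}-\frac1d-4\alpha\sqrt\delta\Bigr)
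\ge\frac{\pi_0d^2L}{4\Lambda}.
\]
This proves the first claim.

In the fine-tuning model, $V=\sin\theta\,\Wpre-\cos\theta\,U$ is standard
Gaussian and independent of $(W,\kappa)$, hence of $G$. We have
$\Wpre=\cos\theta\,W+\sin\theta\,V$ and $U=\sin\theta\,W-\cos\theta\,V$. Since
$\tr G=0$,
\[
\E\tr(U\tp G\Wpre)=\sin\theta\cos\theta\;\E\tr(W\tp GW)\ge t\,dn,\qquad
t=\lambda\sin\theta\cos\theta.
\]
Also $\E\norm{G\Wpre}_F^2\le dn$. Therefore
$\E\norm{U-tG\Wpre}_F^2\le(1-2t^2+t^2)\,dn$.
\end{IEEEproof}

\section{Attack Guarantees}
\label{sec:guarantees}

To finish, we show that a scheme which recovers the layer output must often
use a correlated key. Both proofs split one long product into short blocks.

Fix the key and a block size $m$, and let $b=\lfloor d/m\rfloor$. Partition the
rows uniformly into blocks $J_1,\dots,J_b$ of size $m$ and a remainder $J_0$.
Draw independent uniform signs $\xi_j$ and $\zeta_0,\dots,\zeta_b$, and set
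$x_j=\zeta_i\xi_j$ for $j\in J_i$. Then $x$ is uniform. Let $S^{(i)}$ and
$T^{(i)}$ be the sums of $\xi_jc_j$ and $\xi_jw_j$ over $J_i$. We have
\begin{equation}
C\tp x=\sum_{i=0}^b\zeta_iS^{(i)},\qquad W\tp x=\sum_{i=0}^b\zeta_iT^{(i)}.
\label{eq:blocks}
\end{equation}
Given the blocks and signs, the TEE's view is thus a function of
$O=(S^{(0)},\dots,S^{(b)},\tau)$.

\subsection{Approximate Recovery}

The best fidelity attainable with a fixed key is
\[
\varphi_\kappa=\frac1{dn}\,\E\norm{\E[W\tp x\mid x,C\tp x,\tau]}^2\in[0,1].
\]

\begin{lemma}
\label{lem:fidelity}
For every $m\le d$,
\[
\varphi_\kappa\le\frac{4I(\widehat T_m;S_m)}n+\frac{4ms}{dn}+\frac md.
\]
\end{lemma}

\begin{IEEEproof}
Revealing $O$, the blocks, and the signs can only improve the estimate. The
vectors $\E[T^{(i)}\mid O]$ do not depend on $\zeta$. Averaging
\eqref{eq:blocks} over $\zeta$ therefore removes the cross terms:
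\[
\varphi_\kappa\,dn\le\sum_{i=0}^b\E\norm{\E[T^{(i)}\mid O]}^2.
\]
The term $i=0$ is at most $mn$. For $i\ge1$, let
$\widehat T^{(i)}=T^{(i)}+\sqrt mZ_i'$ with fresh standard Gaussians. This
vector has the same conditional mean as $T^{(i)}$, so (F1) with $v=2m$ bounds
the $i$th term by $4m\,I(\widehat T^{(i)};O)$. The blocks are independent and
$H(\tau)\le s$. Hence
\[
\sum_{i=1}^bI(\widehat T^{(i)};O)
\le I(\widehat T^{(1)},\dots,\widehat T^{(b)};O)
\le b\,I(\widehat T_m;S_m)+s.
\]
Divide by $dn$ and use $bm\le d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:core} with $\varepsilon=\varphi/16$. Set
$\eta=\varepsilon/50$, $a=B^{-K_0}$, and $\pi_0=\varphi/2$, and define
$\Lambda$ and $\lambda$ by \eqref{eq:params}. Since $B\ge2$, any constant
depending on $\alpha$ and $\varphi$ is at most a fixed power of $B$. We can
therefore choose $K\ge K_0$ so that $\lambda^2\ge B^{-K}$ and so that
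$d\ge B^K$ implies
\[
\frac{5B^{K_0}}{\sqrt d}<\frac\varphi4,\qquad
\frac{320\alpha\Lambda^2}d\le\frac\varphi4,\qquad
d\ge\frac{8\Lambda}{\pi_0}.
\]
The hypothesis on $\beta$ says exactly that $d\ge B^K$.

For an uncorrelated key, Theorem~\ref{thm:core}, Lemma~\ref{lem:fidelity}, and
$s\le n\sqrt d$ give
$\varphi_\kappa\le4\varepsilon+5B^{K_0}/\sqrt d<\varphi/2$. However,
$\E\varphi_\kappa\ge\varphi$ and $\varphi_\kappa\le1$. The key is therefore
correlated with probability at least $\varphi/2$. Lemma~\ref{lem:test} proves
(i), and Lemma~\ref{lem:recover} proves (ii).
\end{IEEEproof}

\subsection{Exact Recovery}

For exact schemes, an entropy count replaces the search over scales and gives
an explicit constant.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
By Markov's inequality, a $1-o(1)$ fraction of keys have failure probability at
most some common $p_d=o(1)$. Fix such a key. Take
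$m=\lfloor d/\lceil1+s/n\rceil\rfloor=d^{1-o(1)}$, so that $s\le bn$.

From $O$ one can run the recovery procedure on $x$ and on the input obtained by
flipping $\zeta_i$. Both inputs are uniform, and by \eqref{eq:blocks} the two
correct outputs determine $T^{(i)}$. This vector takes at most $(m+1)^n$
values. Fano's inequality gives
$H(T^{(i)}\mid O)\le\ln2+2p_d\,n\ln(m+1)=o(n\ln d)$. By independence of the
blocks,
\[
b\,H(T_m\mid S_m)=H(T^{(1)},\dots,T^{(b)}\mid S^{(0)},\dots,S^{(b)})
\le s+b\cdot o(n\ln d).
\]
Thus $H(T_m\mid S_m)=o(n\ln d)$. Set
\[
\sigma=d^{1/(2\alpha)-\gamma/2},\qquad a=\sigma/\sqrt d,\qquad
\eta=\gamma/100,\qquad Y=S_m+\sigma Z.
\]
The hypothesis on $\beta$ gives $\sigma\ge1$. By \eqref{eq:digits},
\begin{equation}
H(T_m\mid Y)\le H(T_m\mid S_m)+\alpha n\ln(9\sigma)
\le\Bigl(\frac12-\frac\gamma2+o(1)\Bigr)n\ln d.
\label{eq:upper}
\end{equation}

Suppose the key is $(\eta,a)$-uncorrelated. By (F3) and
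Lemma~\ref{lem:noisy},
\begin{align*}
H(T_m\mid Y)&\ge I(T_m;T_m+Z'\mid Y)-I(T_m;\widehat T_m\mid Y)\\
&=\int_1^{\sqrt m}\Bigl(n-\E\norm{\E[Z'\mid T_m+\rho Z',Y]}^2\Bigr)
\frac{\mathrm d\rho}\rho\\
&\ge n\int_1^{\sqrt m}\Bigl(1-\frac{2\rho^2}m-50\,\Delta(\rho,\sigma)\Bigr)
\frac{\mathrm d\rho}\rho.
\end{align*}
We have $B^2d^{2/3}/\sigma^2\le d^{-\gamma}$ and $a^2/\sigma^2=1/d$. Every
subtracted term except $50\eta$ therefore integrates to $O(1)$, and
\[
H(T_m\mid Y)\ge(1-50\eta)\,\frac n2\ln m-O(n)
=\Bigl(\frac12-\frac\gamma4-o(1)\Bigr)n\ln d.
\]
For large $d$, this contradicts \eqref{eq:upper}.

The key is thus $(\eta,a)$-correlated with probability $1-o(1)$. Apply
Lemma~\ref{lem:test}, enlarging its constant $\alpha$ to cover $n=O(d)$. Here
$\Lambda=O(B^2/a^2)=O(d^{1/3-\gamma})$, so $\Lambda^2/d\to0$.
\end{IEEEproof}

\section{Security Implications and Mitigation}
\label{sec:mitigation}

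Within the scope of Theorem~\ref{thm:main}, a higher mask rank, a longer key,
or a different hardness assumption cannot make a low-precision scheme
semantically secure. We examine three remaining options, which also show where
our results are tight.

\subsection{Spending Logarithmically Many Bits}

Known constructions attain the order of our bound. Take $n=d$, sign weights,
and LWE dimension $k=\lceil d^{\epsilon}\rceil$ for a fixed
$\epsilon\in(0,1)$, with errors of magnitude at most $k$. Packed LWE
encryption~\cite{regev,pvw} releases
\[
c_j=(a_j,\;Ra_j+e_j+g\,w_j)\bmod q,
\]
where $R\in\Z_q^{n\times k}$ is secret, the $a_j$ are uniform, and the $e_j$ are
errors. With $g=2dk+1$ and a polynomial modulus $q\ge g(2d+1)$, the TEE
recovers $W\tp x$ exactly in $O(nk)$ operations. The scheme is row-wise, has
$n'\le2n$ and $\beta=O(\log d)$, and is semantically secure under decision LWE
with these parameters.

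For Theorem~\ref{thm:exact}, consider $C=W+M\bmod q$ with uniform $M$ and a
prime $q=\Theta(\sqrt d\log d)$. It has $n'=n$ and perfect secrecy. By
Hoeffding's inequality, $W\tp x\bmod q$ determines $W\tp x$ with probability
$1-o(1)$. The least secure precision for exact, shape-preserving row-wise
schemes in the setting of that theorem therefore satisfies
\[
\Bigl(\frac16-o(1)\Bigr)\log_2d\ \le\ \beta\ \le\
\Bigl(\frac12+o(1)\Bigr)\log_2d.
\]
For square layers, replacing $M$ by a trapdoored matrix~\cite{bn,vz} makes
recovery subquadratic, with security under Learning Parity with Noise over
$\mathbb F_q$.

\subsection{Accepting a Small Leak}

The recovered fraction in Theorem~\ref{thm:main} decays exponentially in
$\beta$. No attack on the whole class can avoid this decay.

\begin{proposition}
For every $\beta\ge1$ there is a row-wise scheme for Gaussian weights with
$n'=n$, $s=0$, and fidelity $2/\pi$, against which every estimator in the
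fine-tuning model has $\E\norm{U-\widehat U}_F^2\ge(1-2^{1-\beta})\,dn$.
\end{proposition}

\begin{IEEEproof}
Release $C=\operatorname{sign}(W)+M$, where the entries of $M$ are independent
and uniform on $\{1-B,\dots,B-1\}$. The output $\sqrt{2/\pi}\,(C-M)\tp x$ has
fidelity $2/\pi$.

The entries can be treated separately. A released value of magnitude at most
$B-2$ is equally likely under both signs, so it leaves the posterior mean of
the update entry at zero. The other values occur with probability
$2/(2B-1)\le2^{1-\beta}$, and this event is independent of $(\Wpre,U)$. Hence
$\E\norm{\E[U\mid\Wpre,C]}_F^2\le2^{1-\beta}dn$.
\end{IEEEproof}

\subsection{Encoding the Rows Jointly}

\attackname{} reads the Gram matrix $WW\tp$. An encoder that sees all rows at
once can cancel this matrix, using the completion from Halmos's unitary
dilation~\cite{halmos}.

\begin{proposition}
\label{prop:joint}
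Let $n=d$, and allow $C$ to be any function of $(\kappa,W)$. For Gaussian or
sign weights and every $\beta\ge1$, there is a scheme with $n'=2n$, $s=0$, and
fidelity $1-O(2^{-\beta})-o(1)$ whose released matrix is independent of $W$.
\end{proposition}

\begin{IEEEproof}
With probability $1-o(1)$ we have $\norm W\le3\sqrt n$~\cite{ybk}. If this
fails, replace $W$ by zero, which adds $o(n^2)$ to the mean squared error. Let
\[
V=\bigl[\,W,\;(9nI-WW\tp)^{1/2}\,\bigr]\in\R^{n\times2n},
\qquad\text{so that } VV\tp=9nI.
\]
The key is a Haar-distributed orthogonal matrix $R$ of order $2n$. The rows of
$VR$ form a uniformly random orthogonal frame of length $3\sqrt n$, whatever
$W$ is.

Obtain $C$ by rounding each entry of $\sqrt B\,VR$ to the nearest point of
$\{-B,\dots,B\}$. An entry $y$ of $VR$ has $\E y^4=O(1)$. Since
$(|y|-\sqrt B)_+\le y^2/(4\sqrt B)$, the corresponding entry of $C/\sqrt B$ has
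mean squared error at most $1/(4B)+\E y^4/(16B)=O(1/B)$. The TEE outputs the
first $n$ coordinates of $RC\tp x/\sqrt B$. On uniform sign inputs, rounding
contributes at most $\E\norm{C/\sqrt B-VR}_F^2=O(n^2/B)$ to the mean squared
error.
\end{IEEEproof}

Applying $R$ takes quadratic time, so this is not yet a lightweight defense.
It would become one, with computational secrecy, given an orthogonal matrix
that can be applied quickly and is indistinguishable from a Haar matrix.

\subsection{Limitations}

Our proof gives a constant $K$ that is at least exponential in
$\alpha/\varphi$. The weights are modeled as independent, and correctness is
measured on random sign inputs. Theorem~\ref{thm:main}(ii) recovers a small
part of the update and does not produce a functional copy of the model. We do
not settle exact schemes that encode rows jointly, schemes with secretly
encoded queries, or the gap between $1/6$ and $1/2$.

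\section{Related Work}

The closest work is the analysis of \arrowcloak{} by Liu et
al.~\cite{revelio}, which prompted our question. That paper, the attack
in~\cite{arrows}, and later attacks~\cite{collapse,fitting} recover far more
from their targets than \attackname{} does, but they apply to specified
families of linear transformations. Cohen et al.~\cite{cohen} prove secrecy
limits for additive masks of bounded rank over finite fields. Our bounds place
no restriction on the algebraic form of the row encodings or on the TEE's
computation.

Bootle et al.~\cite{bootle} showed that LWE without modular reduction falls to
linear regression. In their problem the linear relation is given.
Theorem~\ref{thm:core} and Lemma~\ref{lem:fidelity} derive a linear correlation
from correctness and bounded precision alone.

Secure delegation of linear layers follows from packed
encryption~\cite{pvw}, trapdoored matrices~\cite{bn,vz}, secret dual
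codes~\cite{emvp}, and noisy low-rank masks~\cite{mosaic}. These works give
upper bounds using modular arithmetic. The protocols of~\cite{emvp} encode
their queries and lie outside our model.

Entropic limit theorems for discrete or smoothed sums~\cite{gk,bm} let the
number of summands grow in a fixed dimension. We need a number of summands that
is independent of the dimension, and we prove only unpredictability, which is
weaker than closeness to a Gaussian. Conditioning on auxiliary Gaussian
observations, as in Lemma~\ref{lem:noisy}, is an idea from stochastic
localization~\cite{eldan,em}. Pigeonholing entropy growth across scales is
familiar from Hochman's inverse theorem~\cite{hochman}. Statistics of the form
$\Gamma$ are standard in high-dimensional covariance testing~\cite{lichen}.

\section{Conclusion}

We showed that, for independent Gaussian or sign weights, a row-wise scheme
with constant expansion and limited weight-dependent state cannot be useful,
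low-precision, and semantically secure at once. Below a logarithmic precision
threshold, output recovery forces a linear correlation that one key-free attack
exploits. Under LWE, logarithmic precision also suffices with subquadratic
trusted cost. A secure design at constant precision must leave this model, and
joint encoding of the rows is one way to do so.

\section*{Ethics Considerations}

This is a mathematical study. It uses no deployed systems, proprietary models,
or personal data. Its purpose is to identify designs that cannot meet their
confidentiality goals before they are deployed.

\end{document}
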